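# Sharp Concentration of Vector Summary Pseudo Posteriors with Finitely Many Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Summary Pseudo Posteriors (VSPP) weight $N$ prior draws, at temperature $h$, by how closely a batch of $M$ simulations matches a target. The known guarantee is concentration on the best matching set in an iterated limit with $Mh^2\to\infty$. We analyze $N$, $M$ and $h$ jointly. For compact parameter sets, continuous mismatch maps and sub-exponential summaries, VSPP concentrates in every model if and only if $N\to\infty$, $h\to0$ and $\min\{\log N,h^{-2}\}=o(M)$. Under an additional power-type condition on the prior mass, we give a concentration radius for every $N$, $M$, $h$ and level of misspecification. With at least two summaries, this radius is sharp up to constants for each such prior and mismatch map, in the worst case over the simulator noise. Under exact matching, it lowers the temperature threshold from $M^{-1/2}$ to $M^{-3/2}\log M$. For light-tailed summaries and priors with full support, we also locate the weights in the critical regimes where concentration can fail.

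## 1 Introduction

A simulator with an intractable likelihood can be calibrated by drawing parameters, simulating at each draw, and favoring the draws whose output resembles a target. The user must choose the number of draws, the amount of simulation per draw, and the selectivity of the weights. These choices interact, because a large bank contains poor parameters with lucky batches and selective weights reward that luck.

The paper that introduced VSPP, cited here as [VSPP], builds such a procedure from vectors of residual summaries. Its main result, Theorem 1, proves concentration on the best matching set when first $N\to\infty$ and then $M\to\infty$, with $h\downarrow0$ and $Mh^2\to\infty$. The theorem does not cover a finite bank, give a rate, or decide whether the temperature condition is needed.

We address these questions for the unchanged algorithm through three contributions:

1. **An exact criterion.** Under the assumptions of [VSPP], Theorem 1 characterizes the sequences $(N,M,h)$ that give concentration in every model. One smooth Gaussian model defeats all other sequences.

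2. **A sharp finite-sample radius.** Under a prior mass condition, Theorem 2 gives a radius for all $N$, $M$ and $h$. With two or more summaries, a worst-case lower bound matches it with no logarithmic gap. The radius yields the exact matching threshold and a tuning rule. For polynomial prior mass, no reweighting of the same batch summaries has a better worst-case rate than tuned VSPP.

3. **The target in critical regimes.** Under light tails and full prior support, Theorem 6 gives the noise-dependent loss that replaces the population loss when $\min\{\log N,h^{-2}\}$ is of order $M$.

## 2 Related work

**Pseudo posteriors.** The closest result is Theorem 1 of [VSPP], which extends the scalar analysis of Farahi, Rose and Torrey (2026). Farahi, Zhou and Vashistha (2026) prove concentration for a related kernel loss when its estimation error is small relative to the temperature. These concentration theorems give sufficient conditions without rates.

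**ABC and estimated losses.** VSPP is a form of approximate Bayesian computation (ABC) with a Gaussian kernel. Large-sample ABC theory is developed by Frazier et al. (2018), Li and Fearnhead (2018) and Nguyen (2026), and under misspecification by Frazier, Robert and Rousseau (2020). Ridgway (2017) proves nonasymptotic upper bounds for the ideal ABC posterior with an exponential kernel. For Gibbs measures with simulated losses, Frazier et al. (2024) obtain concentration rates for the simulation-averaged target. Lu, Lee and Nicholls (2026) bound its total variation error. The tradeoff $h^2+1/(Mh^2)$ in one of our regimes is of the kind familiar from this literature. Our contribution is a two-sided result for the finite weighted sample at all temperatures.

**Selection under noise.** The competition between bank size and temperature goes back to the random energy model (Derrida, 1981), whose counting argument we use in Theorem 6. Chatterjee and Diaconis (2018) give related thresholds for importance sampling. Gui et al. (2026) show that best-of-$N$ selection with heteroscedastic Gaussian scores converges to the noisiest candidates.

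**Techniques.** Bounding a posterior numerator and denominator separately, with shells to avoid logarithmic losses, is standard (Ghosal, Ghosh and van der Vaart, 2000). Our small-ball lemma combines Esseen's Fourier method with a test function of the type constructed by Yudin (1989). Proposition 5 uses random labels in the manner of Assouad's lemma. The passage to large deviations for mixtures follows Dinwoodie and Zabell (1992).

## 3 Methodology

**Summaries.** As in [VSPP], fix a reference relation with simulated residual $R(\theta)$, a summary map $g$ with $K$ coordinates, a target $t$, and a positive definite matrix $\Lambda$. Put
$$Z(\theta)=\Lambda^{1/2}\{g(R(\theta))-t\},\qquad \mu(\theta)=\mathbb E Z(\theta),\qquad X(\theta)=Z(\theta)-\mu(\theta).$$
We call $\mu$ the mismatch map and $X$ the noise. We identify a simulator with the family of laws of $Z(\theta)$. Any such family can arise by stacking the residual means of $K$ relations.

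**VSPP update.** Draw $\theta_1,\dots,\theta_N$ independently from the prior $\pi$. Let $D_j$ be the average of $M$ independent copies of $Z(\theta_j)$, with independent batches for different draws. The output is
$$\Pi=\frac{\sum_jW_j\delta_{\theta_j}}{\sum_jW_j},\qquad W_j=\exp\{-|D_j|^2/(2h^2)\}.$$
We write $(\theta,D,W)$ for a generic draw and $\xi=D-\mu(\theta)$ for its batch error.

## 4 Theoretical guarantees

We first state the criterion for concentration, then the finite-sample radius and its consequences, and finally the critical limit. Appendix A contains the proofs.

### 4.1 Population target and assumptions

Define the level of misspecification, the excess mismatch, and its prior distribution function by
$$\rho=\min_\Theta|\mu|,\qquad \Delta(\theta)=|\mu(\theta)|-\rho,\qquad F(r)=\pi(\Delta\le r).$$
The best matching set is $\Theta^\dagger=\{\Delta=0\}$. Exact matching means $\rho=0$.

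**Assumption A (Population target).** $\Theta$ is a compact subset of a Euclidean space, $\mu$ is continuous, and every neighborhood of $\Theta^\dagger$ has positive prior mass.

**Assumption B (Batch concentration).** There are $c,C,u_0>0$ such that $\mathbb P(|\xi|>u\mid\theta)\le Ce^{-cMu^2}$ for all $\theta$, all $M$ and $0<u\le u_0$.

These are the assumptions of [VSPP], except that we keep only the consequence of its prior density condition that its proof uses. By Lemma A.2, Assumption B is equivalent to the existence of $B\ge1$ with
$$\sup_\theta\ \mathbb E\exp\{|X(\theta)|/B\}\le2. \tag{1}$$

Rates require quantitative control of the prior. We use the same letter $B$, enlarging it if necessary.

**Assumption C (Regular prior mass).** $\Delta\le1$, and for some $\alpha\in(0,1]$,
$$B^{-1}(r/s)^B\le F(r)/F(s)\le B(r/s)^\alpha,\qquad 0<r\le s\le1.$$

The bound $\Delta\le1$ is a normalization, since multiplying $\Lambda$ and $h^2$ by the same constant leaves $\Pi$ unchanged. The ratio condition holds whenever $F(r)\asymp r^a\{\log(2/r)\}^m$ with $a>0$ and $m\ge0$. It requires neither differentiability nor point identification.

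### 4.2 Main results

Say that VSPP *concentrates* along a sequence $(N,M,h)$ if $\Pi(U)\to1$ in probability for every open $U\supseteq\Theta^\dagger$.

**Theorem 1 (Exact criterion for concentration).** For any deterministic sequence $(N,M,h)$, the following are equivalent.

(i) $N\to\infty$, $h\to0$, and $\min\{\log N,h^{-2}\}/M\to0$.

(ii) VSPP concentrates in every model satisfying Assumptions A and B.

(iii) VSPP concentrates in the scalar model
$$\theta\sim\mathrm{Unif}[-\tfrac12,\tfrac12],\qquad Z(\theta)\sim\mathcal N\{1+\theta^2,(1+\theta)^2\}. \tag{2}$$

Thus, under the temperature conditions of [VSPP], $N$ may diverge at any speed. If $\log N=o(M)$, the condition $Mh^2\to\infty$ can be dropped entirely.

For the finite-sample result, set
$$\sigma=M^{-1/2},\qquad \eta=\frac{\log(2M)}M,\qquad \tau=\frac{h^2}{h+\rho},\qquad q=\inf\{r>0:F(r)\ge1/N\},$$
$$G=\log\Big(1+\frac\sigma h\Big)+\frac{(\rho+\eta)^2\sigma^2}{h^2(h^2+\sigma^2)},\qquad H=\min\big\{\log(1+NF(\sigma)),\,G\big\}.$$
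The radius is
$$\boxed{\ \varepsilon=q+\tau+\sigma\sqrt{1+H}.\ } \tag{3}$$

**Theorem 2 (Sharp concentration radius).** Fix a prior and a mismatch map satisfying Assumptions A and C. Let $\mathcal S$ be the class of simulators that have this mismatch map and satisfy (1). There are $c,C>0$, depending only on $(K,\alpha,B)$, such that the following hold for all $N,M\ge1$ and $h>0$.

(a) For every simulator in $\mathcal S$ and every $k\ge1$,
$$\mathbb E\,\Pi(\Delta>k\varepsilon)\le Ce^{-ck^\alpha}.$$

(b) If $K\ge2$, or if $K=1$ and $\rho\ge\sigma$, then some simulator in $\mathcal S$, which may depend on $(N,M,h)$, satisfies
$$\mathbb E\,\Pi\big(\Delta>c\min\{\varepsilon,1\}\big)\ge c.$$

Write $\mathcal R=\sup_{\mathcal S}\mathbb E\int\Delta\,d\Pi$ for the worst-case excess mismatch. Integrating (a) gives $\mathcal R\le C\min\{\varepsilon,1\}$. Under the condition in (b), $\mathcal R\asymp\min\{\varepsilon,1\}$.

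The term $q$ is the resolution of the bank, and $\tau$ is the spread of noiseless weights. The last term measures the selection of lucky batches. That selection is limited both by the number of competitive draws and, through $G$, by the temperature. The scale $\eta$ appears because a batch mean with discrete noise may be unable to come closer to its expectation than a multiple of $\eta$.

**Corollary 3 (Threshold under exact matching).** In the setting of Theorem 2, let $\rho=0$. Then $\mathcal R\to0$ if
$$N\to\infty,\quad M\to\infty,\quad h\to0,\quad \min\Big\{\frac{\log N}{M},\ \frac{\log^2(2M)}{M^3h^2}\Big\}\to0.$$
If $K\ge2$, these conditions are also necessary.

For banks of unrestricted size, the sharp requirement is therefore $h\gg M^{-3/2}\log M$, compared with $h\gg M^{-1/2}$ in [VSPP].

**Corollary 4 (Tuning).** In the setting of Theorem 2, the choice $h^2=\sigma(\sigma+\rho)$ gives $\mathcal R\le C(q+\sigma)$. Suppose also that $F(r)\asymp r^a$, and split a budget $S=NM$ as
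$$N\asymp S^{a/(a+2)},\qquad M\asymp S^{2/(a+2)}.$$
Then every $h\le\sigma$ gives $\mathcal R=O(S^{-1/(a+2)})$, uniformly in $\rho$.

Without further structure on $\mu$, changing the weighting rule cannot improve these rates.

**Proposition 5 (Optimality among reweightings).** For each $a>0$ there is $c_a>0$ with the following property. Fix $N,M,K$ and $\rho\ge0$, and let $\widehat\Pi$ be any probability measure on the draws computed from $(\theta_j,D_j)_{j\le N}$. There is a model with this $\rho$, satisfying Assumption A, (1) with $B=1$, and $F(r)=r^a$ on $[0,1]$, for which
$$\mathbb E\int\Delta\,d\widehat\Pi\ge c_a(N^{-1/a}+M^{-1/2}).$$

The last result concerns the boundary of the criterion in Theorem 1. Define
$$\psi_\theta(\lambda)=\log\mathbb Ee^{\langle\lambda,Z(\theta)\rangle},\qquad I_\theta(x)=\sup_\lambda\{\langle\lambda,x\rangle-\psi_\theta(\lambda)\}.$$

**Theorem 6 (Target in the critical regimes).** Suppose Assumption A holds, $\pi$ has support $\Theta$, and $\psi$ is finite and jointly continuous on $\Theta\times\mathbb R^K$. Let
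$$M\to\infty,\qquad 2Mh^2\to b\in[0,\infty),\qquad M^{-1}\log N\to\gamma\in(0,\infty],$$
with $(b,\gamma)\ne(0,\infty)$. Define
$$\Phi(\theta)=\inf\{|x|^2+bI_\theta(x):I_\theta(x)\le\gamma\}.$$
Then $\Phi$ attains its minimum, and $\Pi(U)\to1$ in probability for every open $U\supseteq\arg\min\Phi$.

## 5 Case studies

We specialize the results in two analytic examples.

### 5.1 Ridges and manifolds

Suppose Assumptions A and B hold and $\Theta^\dagger$ is a compact smooth manifold of codimension $m\ge1$ in the interior of $\Theta$. Suppose also that the prior has a continuous positive density and that $\Delta\asymp\operatorname{dist}(\cdot,\Theta^\dagger)^\nu$. Then $F(r)\asymp r^{m/\nu}$, and Theorem 2 places the weights within distance $O(\varepsilon^{1/\nu})$ of the manifold.

With the allocation in Corollary 4, this distance is $O(S^{-1/(m+2\nu)})$. The exponent depends on the codimension and not on the number of parameters.

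### 5.2 A Gaussian summary

Let $\pi$ have full support on a compact $\Theta$, and let $Z(\theta)\sim\mathcal N\{\mu(\theta),v(\theta)\}$ with $\mu$ and $v>0$ continuous. Then $I_\theta(x)=\{x-\mu(\theta)\}^2/\{2v(\theta)\}$, and Theorem 6 gives
$$\Phi=\frac{b\mu^2}{b+2v}\quad(\gamma=\infty),\qquad\qquad \Phi=\big(|\mu|-\sqrt{2\gamma v}\,\big)_+^2\quad(b=0).$$
The first formula agrees with the expected Gaussian weight in Lemma 3.3 of Farahi, Rose and Torrey (2026). The second is an effect of the finite bank. In both, greater noise can compensate for a worse population match.

## 6 Discussion

Either a bank of subexponential size or a sufficiently high temperature protects VSPP from lucky batches. Theorem 1 shows that a guarantee for all models needs this protection, and Theorem 2 quantifies it at finite sample sizes.

The lower bound in Theorem 2 is a worst case over noise laws. These laws may vary discontinuously with $\theta$ and need not come from a particular summary map such as $(r,r^2)$, so an individual simulator can do better. For $K=1$ and $\rho<M^{-1/2}$, we prove only the upper bound. Proposition 5 concerns reweightings of batch means, and does not exclude gains from adaptive simulation or smoothness of $\mu$. Throughout, the reference relation and target are fixed, and concentration does not imply calibrated coverage.

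# Appendix

## A Proofs of the results in Section 4

We regard $\Pi$ as a weighted measure on the pairs $(\theta_j,D_j)$. For a set $E$ of pairs, $\mathbb P(E)$ refers to a single draw. Constants $c,C$ may change between lines. We use $\eta\le2\sigma$ without comment.

### A.1 Three lemmas

**Lemma A.1 (Normalized weights).** For measurable sets $E$ and $A$ of pairs:

(a) $\mathbb E\Pi(E)\le N\mathbb P(E)$.

(b) If $\mathbb P(A)\ge p>0$ and $W\ge w>0$ on $A$, then
$$\mathbb E\Pi(E)\le e^{-Np/8}+\frac{2\,\mathbb E[W1_E]}{pw}.$$

(c) If $\mathbb P(E\mid |D|)\le\delta$ almost surely, then $\mathbb E\Pi(E)\le\delta$.

*Proof.* Part (a) holds because $\Pi(E)=0$ unless some draw lies in $E$.

For (b), the binomial Chernoff bound shows that at least $Np/2$ draws lie in $A$, except with probability at most $e^{-Np/8}$. In that case $\Pi(E)\le2\sum_jW_j1_E(\theta_j,D_j)/(Npw)$. Take expectations.

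For (c), condition on $|D_1|,\dots,|D_N|$, which determine the weights, and use independence of the pairs. ∎

**Lemma A.2 (Batch tails).** Assumption B holds if and only if (1) holds for some $B$. Under (1), conditionally on any $\theta$ and with constants depending only on $(K,B)$,
$$\mathbb E|\xi|^2\le C\sigma^2,\qquad \mathbb Ee^{\lambda|\xi|}\le Ce^{C\lambda^2\sigma^2}\ \ (0\le\lambda\le cM),\qquad \mathbb P(|\xi|>u)\le Ce^{-cu^2/\sigma^2}\ \ (0<u\le1). \tag{4}$$

*Proof.* Let $S_M$ be the sum of $M$ independent copies of $X(\theta)$. Since $S_M-S_{M-1}$ has the law of $X(\theta)$, Assumption B gives
$$\mathbb P(|X(\theta)|>2Mu_0)\le2Ce^{-c(M-1)u_0^2},\qquad M\ge2.$$
This uniform exponential tail implies (1).

Conversely, (1) bounds $\mathbb E|X|^2$, which gives the first inequality in (4). Expanding the exponential shows that each centered coordinate satisfies $\mathbb Ee^{sX_i}\le e^{Cs^2}$ for $|s|\le c$. Independence and $e^{\lambda|\xi|}\le\sum_{i,\pm}e^{\pm\lambda\sqrt K\xi_i}$ give the second inequality. Markov's inequality, with $\lambda$ a small multiple of $Mu$, gives the third and hence Assumption B. ∎

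The next bound needs neither a density nor a nonsingular covariance.

**Lemma A.3 (Uniform small-ball bound).** Under (1), there are $c,C>0$, depending only on $(K,B)$, such that for all $\theta$, all $M$ and $0<h\le\sigma$,
$$\mathbb P\{|\xi|\le C(h+\eta)\mid\theta\}\ge c(h/\sigma)^K.$$

*Proof.* In this proof, $\pi$ denotes the number and $Q=[-\pi/2,\pi/2]^K$.

*Step 1: a test function.* Let $u_1(s)=\cos(s)1\{|s|\le\pi/2\}$ and $u(s)=\prod_iu_1(s_i)$. With $\hat u(x)=\int e^{\mathrm i\langle s,x\rangle}u(s)\,ds$, direct integration gives
$$(1-x^2)\hat u_1(x)=2\cos(\pi x/2).$$
Hence $(1-x_i^2)\hat u(x)$ is the Fourier transform of a finite positive measure $\nu_i$ on $Q$, obtained by replacing the $i$th factor of $u$ by $\delta_{\pi/2}+\delta_{-\pi/2}$.

Put $f=u*u+\sum_iu*\nu_i$. This function is nonnegative, bounded, supported in $2Q$, and bounded below by a positive constant on $Q$. Moreover,
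$$\hat f(x)=(K+1-|x|^2)\hat u(x)^2\le C\,1\{|x|^2\le K+1\}. \tag{5}$$

*Step 2: truncation.* Let $T=4B\log(2M)$, so that $\mathbb P(|X|>T)\le1/(8M^4)$. With probability at least $7/8$, all $M$ noise vectors have norm at most $T$. Condition on this event. The vectors remain independent and identically distributed. By Cauchy–Schwarz, their new mean $m$ satisfies $|m|\le CM^{-2}\le C\eta$. Their centered versions $Y_1,\dots,Y_M$ have norm at most $2T$ and covariance $\Sigma\preceq CI$.

*Step 3: Fourier comparison.* For a large constant $C_1\ge1$, set
$$L=C_1M(h+\eta),\qquad V=L^{-1}\sum_iY_i,\qquad v(s)=Ms^\top\Sigma s/L^2.$$
For $s\in2Q$, the variable $a=\langle s,Y_1\rangle/L$ is centered and satisfies $|a|\le\delta:=8\pi\sqrt KB/C_1$. For small $\delta$, Taylor expansion gives
$$\log\mathbb Ee^{\mathrm ia}=-\tfrac12\mathbb Ea^2\,\{1+O(\delta)\}.$$
Since $M\mathbb Ea^2=v(s)$, it follows that
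$$\big|\mathbb Ee^{\mathrm i\langle s,V\rangle}-e^{-v(s)/2}\big|\le C\delta\,v(s)\,e^{-(1-C\delta)v(s)/2}\le C\delta e^{-v(s)/4}.$$
By scaling, $\int_{2Q}e^{-v/4}=2^K\int_Qe^{-v}\le2^K\int_Qe^{-v/2}$. Therefore
$$\mathbb E\hat f(V)=\int f(s)\,\mathbb Ee^{\mathrm i\langle s,V\rangle}ds\ge(c-C\delta)\int_Qe^{-v(s)/2}ds.$$
Fix $C_1$ so that $C\delta\le c/2$. The ball $|s|\le h/\sigma$ lies in $Q$, and $v(s)\le C$ on it. Thus (5) gives $\mathbb P(|V|^2\le K+1)\ge c(h/\sigma)^K$. Since $\xi=m+LV/M$, removing the conditioning proves the lemma. ∎

### A.2 Proof of Theorem 1

*Step 1: (i) implies (ii).* Condition (i) forces $M\to\infty$. Given $U$, compactness provides $u\in(0,u_0]$ with $\Delta\ge4u$ outside $U$. For large $M$, Lemma A.1(b) applies with
$$A=\{\Delta\le u,\ |\xi|\le u\},\qquad p=F(u)/2>0,\qquad w=e^{-(\rho+2u)^2/(2h^2)}.$$
On $\{\theta\notin U,\ |\xi|\le u\}$ we have $|D|\ge\rho+3u$, so $W\le we^{-u^2/h^2}$. Apply part (b) of the lemma to this set, and the better of parts (a) and (b) to $\{|\xi|>u\}$. This gives
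$$\mathbb E\Pi(U^c)\le2e^{-Np/8}+\frac2pe^{-u^2/h^2}+Ce^{-cMu^2}\min\Big\{N,\frac2{pw}\Big\}.$$
The logarithm of the minimum is $O(\min\{\log N,h^{-2}\})=o(M)$. Hence all three terms vanish.

*Step 2: (ii) implies (iii).* Model (2) satisfies Assumptions A and B, with $\Theta^\dagger=\{0\}$.

*Step 3: (iii) implies (i).* If (i) fails, some subsequence falls under one of the following cases. In each, we find $\delta>0$ with $\limsup\mathbb E\Pi(|\theta|<\delta)<1$ along that subsequence.

*Case 1: $N$ is bounded.* All draws avoid $(-1/4,1/4)$ with probability $2^{-N}$.

*Case 2: $N\to\infty$ and $h\ge h_0>0$.* Since $\mathbb ED^2<4$, Lemma A.1(b) applies with $A=\{|D|\le4\}$, $p=1/2$ and $w=e^{-8/h_0^2}$. It gives $\mathbb E\Pi(|\theta|<\delta)\le o(1)+8\delta/w$. Take $\delta=w/16$.

*Case 3: $N\to\infty$, $h\to0$ and $M\le L\min\{\log N,h^{-2}\}$ for a constant $L$.* Fix $a\in(0,1/3]$ with $32aL\le1$. Let
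$$A=\{0\le\theta\le a,\ 1-3a\le D\le1-2a\}.$$
On $A$, $D$ is within $4a$ of its conditional mean. We may therefore take $p=a^2e^{-8a^2M}/6$ and $w=e^{-(1-2a)^2/(2h^2)}$. The choice of $a$ gives $Np\ge a^2\sqrt N/6$ and $1/p\le6a^{-2}e^{a/(4h^2)}$. On $\{|D|>1-a\}$ we have $W/w\le e^{-a/(2h^2)}$. Lemma A.1(b) yields $\mathbb E\Pi(|D|>1-a)\to0$.

Now let $|y|\le1-a$ and $z=1-y\in[a,2]$. With $\varphi$ the standard normal density, the conditional density of $D$ at $y$ is
$$f_\theta(y)=\frac{\sqrt M}{1+\theta}\,\varphi\Big(\sqrt M\,\frac{z+\theta^2}{1+\theta}\Big).$$
Take $\delta=a^2/32$. For $|\theta|<\delta$ and $\theta'\in[a/4,a/2]$,
$$0<\frac{z+\theta'^2}{1+\theta'}=z-\frac{\theta'(z-\theta')}{1+\theta'}\le z-\frac{a^2}{16}=z-2\delta\le\frac{z+\theta^2}{1+\theta}.$$
Hence $f_\theta(y)\le2f_{\theta'}(y)$. Integrating over the two parameter intervals gives
$$\mathbb P(|\theta|<\delta\mid D=y)\le16\delta/a\le1/6.$$
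Lemma A.1(c), applied to $\{|\theta|<\delta,\ |D|\le1-a\}$, now gives $\limsup\mathbb E\Pi(|\theta|<\delta)\le1/6$. ∎

### A.3 Proof of Theorem 2(a)

Constants depend only on $(K,\alpha,B)$. Write $n=NF(\sigma)$. Assumption C and right continuity give $0<q\le1$ and $F(q)\ge1/N$. Assumption C also gives $F(js)\le Bj^BF(s)$ for $j\ge1$ and $s\le1$. Summing over shells of width $s$ shows that, for each fixed $c'>0$,
$$\int e^{-c'\Delta/s}\,d\pi\le C_{c'}F(s),\qquad 0<s\le1. \tag{6}$$

Put $r=k\varepsilon$. We may assume $r<1$, since $\Delta\le1$. By enlarging $C$, we may also assume that $k$ exceeds a large constant.

*Step 1: the bound from the bank size.* Use
$$A=\{\Delta\le r/8,\ |\xi|\le r/8\},\qquad w=e^{-(\rho+r/4)^2/(2h^2)}.$$
Since $r\ge k\sigma$, (4) allows $p=F(r/8)/2\ge cF(r)$. Since $r\ge kq$, Assumption C gives $Np\ge ck^\alpha$.

Split $\{\Delta>r\}$ into $E_1$, where $|\xi|\le\Delta/2$, and the remainder $E_2$. On $E_1$,
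$$\log\frac wW\ge\frac{(\rho+\Delta/2)^2-(\rho+\Delta/4)^2}{2h^2}\ge\frac{c\Delta(\rho+\Delta)}{h^2}\ge\frac{c\Delta}\tau,$$
because $\rho+\Delta\ge\rho+\tau\ge\frac34(\rho+h)$. By (6),
$$\frac{\mathbb E[W1_{E_1}]}{pw}\le C\,\frac{F(\tau)}{F(r)}\,e^{-cr/\tau}\le Ce^{-ck}.$$
For $\Delta>r\ge\sigma$ we have $2\Delta^2/\sigma^2\ge r^2/\sigma^2+\Delta/\sigma$. Thus (4) and (6) give a constant $c_1>0$ with
$$\mathbb P(E_2)\le C\int_{\Delta>r}e^{-c\Delta^2/\sigma^2}d\pi\le CF(\sigma)e^{-c_1r^2/\sigma^2}. \tag{7}$$
Applying Lemma A.1(b) to $E_1$ and Lemma A.1(a) to $E_2$ yields
$$\mathbb E\Pi(\Delta>r)\le Ce^{-ck^\alpha}+Cne^{-c_1r^2/\sigma^2}.$$
This proves the claim if $\log(1+n)\le c_1r^2/(2\sigma^2)$.

Otherwise $\log(1+n)>c_1k^2(1+H)/2>H$, which forces $H=G$. For the rest of the proof we therefore have
$$r\ge k\sigma\sqrt{1+G},\qquad n\ge e^{ck^2(1+G)}. \tag{8}$$

*Step 2: the case $h\ge\sigma$.* Here
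$$\frac\sigma\tau=\frac\sigma h+\frac{\rho\sigma}{h^2}\le1+\sqrt{2G}\le2\sqrt{1+G}.$$
By (8), $\sigma^2/\tau\le2r/k$. In particular $1/\tau\le2M/k$, so (4) applies with $\lambda=1/\tau$.

With $a=\rho+h$,
$$|D|^2\ge2a|D|-a^2\ge\rho^2-h^2+2a(\Delta-|\xi|).$$
Writing $w_0=e^{-\rho^2/(2h^2)}$, we get $W\le e^{1/2}w_0e^{-(\Delta-|\xi|)/\tau}$. By (4) and (6),
$$\mathbb E[W1\{\Delta>r\}]\le Cw_0F(\tau)\exp\{C\sigma^2/\tau^2-r/(2\tau)\}.$$

Let $s=\max\{\sigma,\tau\}\le\min\{h,1\}$. Take $A=\{\Delta\le s,\ |\xi|\le C\sigma\}$, with $C$ large enough that $p=F(s)/2$ is admissible. On $A$, $|D|\le\rho+Cs$. Since $s\le h$ and $\rho/h^2\le1/\tau$, we may take $w=cw_0e^{-Cs/\tau}$. Using $s/\tau\le1+\sigma^2/\tau^2$ and $\sigma^2/\tau^2\le2r/(k\tau)$, we obtain
$$\frac{\mathbb E[W1\{\Delta>r\}]}{pw}\le C\exp\Big\{\frac{Cr}{k\tau}-\frac r{2\tau}\Big\}\le Ce^{-k/4}.$$
Also $Np\ge n/2\ge k$ by (8). Lemma A.1(b) proves the claim.

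*Step 3: the case $h<\sigma$.* Now $G\ge\log(\sigma/h)+(\rho+\eta)^2/(2h^2)$. Take
$$A=\{\Delta\le h,\ |\xi|\le C(h+\eta)\}.$$
Lemma A.3 and Assumption C give $\mathbb P(A)\ge cF(\sigma)(h/\sigma)^{K+B}$. On $A$, $|D|\le C(\rho+\eta+h)$. Hence we may take
$$p=F(\sigma)e^{-C(1+G)},\qquad w=e^{-C(1+G)}.$$
On $E_1$ we have $W\le e^{-\Delta^2/(8\sigma^2)}$, and on $E_2$ we have $W\le1$. The calculation in (7), together with (8), gives
$$\mathbb E[W1\{\Delta>r\}]\le CF(\sigma)e^{-ck^2(1+G)}.$$
For large $k$, the ratio of this quantity to $pw$ is at most $Ce^{-ck^2}$, and (8) gives $Np\ge k$. Lemma A.1(b) completes the proof. ∎

### A.4 Proof of Theorem 2(b)

Fix $\delta$ by $B\delta^\alpha=1/100$, and put $\tau'=\min\{\tau,1\}$ and $n=NF(\sigma)$. We obtain a lower bound for each term of (3). The simulator corresponding to the largest term then proves the result.

*Step 1: the terms $q$ and $\tau$.* Take $X=0$. Since $F(q/2)<1/N$, Lemma A.1(a) gives
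$$\mathbb E\Pi(\Delta\le\delta q)\le NF(\delta q)\le B(2\delta)^\alpha\le1/50.$$
This also covers $\tau'$ when $\tau'\le q$.

If $\tau'>q$, take $A=\{\Delta\le\tau'\}$ and $p=F(\tau')\ge1/N$. We have $W\le w_0=e^{-\rho^2/(2h^2)}$ everywhere. On $A$ we have $W\ge w_0/e$, because $2\rho\tau+\tau^2\le2h^2$. Lemma A.1(b) gives
$$\mathbb E\Pi(\Delta\le\delta\tau')\le e^{-1/8}+2e/100<0.95.$$

*Step 2: bounded $H$.* Let $H_0\ge10^6$ be a large absolute constant, and suppose $H\le H_0$.

If $\log(1+n)\le H_0$, then $F(\sigma)\le e^{H_0}F(q)$, so Assumption C gives $\sigma\le Cq$. If $G\le H_0$, then $\sigma/h\le C$ and consequently $\rho\sigma/h^2\le C$, so $\sigma\le C\tau$. In both cases $\varepsilon\le C(q+\tau)$, and Step 1 suffices.

*Step 3: noise away from the target.* From now on $H>H_0$. Put
$$\kappa=H/1000,\qquad x=\min\{1,\ \sigma\sqrt H/1000\}.$$
Then
$$\sigma\le x,\qquad 32x^2/\sigma^2\le\kappa/4,\qquad NF(x)\ge n\ge e^H-1. \tag{9}$$
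Also $\min\{\varepsilon,1\}\le q+\tau'+Cx$. It remains to construct a simulator with $\mathbb E\Pi(E)\le1/2$, where $E=\{\Delta\le\delta x\}$.

Let $\zeta_1,\zeta_2$ be independent standard normal variables. Outside $E$, take $X=\zeta_1\mu/(4|\mu|)$. This noise and the Gaussian noise in Step 4 satisfy (1), since $\mathbb Ee^{|\zeta_1|/2}<2$.

Outside $E$ we then have $D=Y\mu/|\mu|$ with $Y\sim\mathcal N(\rho+\Delta,\sigma^2/16)$. The set $\{\delta x<\Delta\le x\}$ has prior mass at least $F(x)/2$. Its contribution to the law of $|D|$ therefore has density at least
$$\frac{F(x)}{2\sigma}\,e^{-32x^2/\sigma^2}\qquad\text{on }\{y\ge0:|y-\rho|\le x\}. \tag{10}$$
The noise inside $E$ is chosen according to two cases.

*Step 4: the case $\rho<\sigma$ and $h\le\sigma e^{-\kappa}$.* The hypothesis of the theorem gives $K\ge2$. On $E$, take $X=(\zeta_1,\zeta_2,0,\dots,0)/4$.

Given $\theta\in E$, the first two coordinates of $D$ are Gaussian with covariance $\sigma^2I/16$, and the others are constant. Bounding the planar density on annuli shows that $|D|^2$ has density at most $8/\sigma^2$. Hence $|D|$ has density at most $16y/\sigma^2$ at $y$.

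Let $u=\sigma e^{-\kappa/2}$. The interval $[0,u]$ lies in the range of (10). By (9), on $\{|D|\le u\}$,
$$\mathbb P(E\mid|D|)\le32(u/\sigma)e^{\kappa/4}=32e^{-\kappa/4}.$$
Lemma A.1(c) gives the same bound for $\mathbb E\Pi(E\cap\{|D|\le u\})$.

For the rest of $E$, use Lemma A.1(b) with
$$A=\{|D|\le u/2\},\qquad p=F(x)e^{-3\kappa/4}/4,\qquad w=e^{-u^2/(8h^2)}.$$
Since $u^2/h^2\ge e^\kappa$,
$$\mathbb E\Pi(E\cap\{|D|>u\})\le e^{-Np/8}+8\exp\{3\kappa/4-3e^\kappa/8\}.$$
By (9), the two bounds sum to at most $1/2$ when $H_0$ is large.

*Step 5: the remaining case.* If $K\ge2$, choose a measurable unit vector $v(\theta)$ orthogonal to $\mu(\theta)$. On $E$, take
$$X=\tfrac12\log(2M)\Big(\beta-\frac1{2M}\Big)v(\theta),\qquad \beta\sim\mathrm{Bernoulli}\{1/(2M)\}.$$
Then $\mathbb Ee^{|X|}\le e^{\eta/4}+(2M)^{-1/2}<2$, so (1) holds. The batch error equals $(\eta/2)(J-1/2)v(\theta)$ for an integer $J$. Thus, on $E$,
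$$|D|\ge\bar\rho:=(\rho^2+\eta^2/16)^{1/2}.$$
If $K=1$, so that $\rho\ge\sigma$, take $X=0$ on $E$ and set $\bar\rho=\rho$.

In either case, $\rho\le\bar\rho\le\rho+\sigma$ and $(\rho+\eta)^2\le17\bar\rho^2$. Moreover $W\le\bar w:=e^{-\bar\rho^2/(2h^2)}$ on $E$.

Set $\Gamma=\bar\rho^2\sigma^2/\{h^2(h^2+\sigma^2)\}$, so that $H\le\log(1+\sigma/h)+17\Gamma$. We claim that
$$\Gamma\ge H/40,\qquad \bar\rho\ge\sigma e^{-\kappa}. \tag{11}$$
If $h>\sigma e^{-\kappa}$, then $\log(1+\sigma/h)\le H/2$. Hence $\bar\rho^2/h^2\ge\Gamma\ge H/34\ge1$, which gives (11). Otherwise, since Step 4 does not apply, $\rho\ge\sigma\ge h$. Then $\Gamma\ge\sigma^2/(2h^2)\ge\frac12\log(1+\sigma/h)$, so $H\le19\Gamma$ and (11) again holds.

Let $y_0=\min\{x,\bar\rho\}$ and $A=\{\bar\rho-y_0\le|D|\le\bar\rho-y_0/2\}$. This interval lies in the range of (10). We may therefore take
$$p=\frac{F(x)y_0}{4\sigma}e^{-32x^2/\sigma^2},\qquad w=\bar w\,e^{\bar\rho y_0/(4h^2)}.$$
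We check that
$$\frac{\bar\rho y_0}{4h^2}\ge\frac{32x^2}{\sigma^2}+\log\frac\sigma{y_0}. \tag{12}$$
If $y_0=\bar\rho$, the left side is at least $\Gamma/4\ge H/160$. The right side is at most $5\kappa/4=H/800$, by (9) and (11). If $y_0=x$, the logarithm is nonpositive. Since $\bar\rho\sigma/h^2\ge\sqrt\Gamma$ and $\sqrt H\ge1000x/\sigma$, the left side is at least
$$\frac{x\sqrt\Gamma}{4\sigma}\ge\frac{1000}{4\sqrt{40}}\,\frac{x^2}{\sigma^2}\ge\frac{32x^2}{\sigma^2}.$$

By (12), $pw\ge F(x)\bar w/4$. Lemma A.1(b) yields
$$\mathbb E\Pi(E)\le e^{-Np/8}+8F(\delta x)/F(x)\le e^{-Np/8}+0.08.$$
Finally, $Np\ge(e^H-1)e^{-5\kappa/4}/4$ by (9) and (11). The right side is thus at most $1/2$ for large $H_0$. ∎

### A.5 Proofs of Corollaries 3 and 4

*Corollary 3.* By Theorem 2, it suffices to show that the stated conditions are equivalent to $\varepsilon\to0$. Assumption C gives $q\to0$ if and only if $N\to\infty$, and $\rho=0$ gives $\tau=h$. So $\varepsilon\to0$ means that $N\to\infty$, $h\to0$, $M\to\infty$ and $H/M\to0$.

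Since $\sigma^B/B\le F(\sigma)\le1$,
$$\big|\log(1+NF(\sigma))-\log N\big|\le C\log(2M).$$
With $z=\eta/h$, we also have
$$z^2/2-2\le G\le2z^2+C\log(2M).$$
The lower bound is immediate for $h\le\sigma$, and follows from $z\le2$ otherwise. The upper bound follows from $1+\sigma/h\le(1+\sigma/\eta)(1+z)$. Hence, as $M\to\infty$, $H/M\to0$ if and only if $\min\{\log N,z^2\}/M\to0$. ∎

*Corollary 4.* If $h^2=\sigma(\sigma+\rho)$, then $h\ge\sigma$, $\tau\le\sigma$ and
$$G\le\log2+(\rho+2\sigma)^2/(\rho+\sigma)^2\le5.$$
Thus $\varepsilon\le C(q+\sigma)$.

Under the stated allocation, $q\asymp\sigma\asymp S^{-1/(a+2)}$ and $NF(\sigma)=O(1)$. Hence $H=O(1)$, while $\tau\le h\le\sigma$. Theorem 2(a) gives both claims. ∎

### A.6 Proof of Proposition 5

Whenever $F(r)=r^a$, all draws have $\Delta>(2N)^{-1/a}$ with probability at least $1/2$. It therefore suffices to find a model with this $F$ and risk at least $c_a\sigma$.

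Let $\Theta$ be a union of disjoint compact intervals of total length one, with the uniform prior. It has $N^2$ pairs of intervals, each interval of length $\sigma^a/(2N^2)$. If $M>1$, it has one further interval of length $1-\sigma^a$. Independent fair coins label one interval in each pair good and the other bad.

Take $\mu=(\rho+\Delta,0,\dots,0)$, with noise only in the first coordinate, as follows.

| Interval | $\Delta^a$ runs linearly over | Noise |
|---|---|---|
| good | $[0,\sigma^a/2]$ | $\mathcal N(0,1/64)$ |
| bad | $[\sigma^a/2,\sigma^a]$ | $\mathcal N(0,1/16)$ |
| further | $[\sigma^a,1]$ | $0$ |

Every labeling satisfies Assumption A, (1) with $B=1$, and $F(r)=r^a$.

With probability at least $1/2$, no two draws fall in the same pair. This event depends only on the $\theta_j$, which are independent of the coins. On it, condition on all $(\theta_j,D_j)$. For a draw in a pair, the two possible means differ by at most $\sigma$. Let $u$ be the deviation of the first coordinate of $D_j$ from its mean under the good label. The conditional odds of good against bad are at most
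$$2\exp\{-32u^2/\sigma^2+8(|u|+\sigma)^2/\sigma^2\}\le2e^{16}.$$
So every draw has $\Delta\ge2^{-1/a}\sigma$ with conditional probability at least $(1+2e^{16})^{-1}$.

The weights of $\widehat\Pi$ are fixed by the conditioning. Its risk, averaged over labelings, is therefore at least $c_a\sigma$. Some labeling has at least this risk. ∎

### A.7 Proof of Theorem 6

We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. Suppose $M\to\infty$ and random vectors $D$ in $\mathbb R^K$ satisfy $M^{-1}\log\mathbb Ee^{M\langle\lambda,D\rangle}\to\psi(\lambda)$ for every $\lambda$, with $\psi$ finite and differentiable. Then their laws satisfy the large deviation upper bound on closed sets and lower bound on open sets, at speed $M$, with rate the Legendre transform of $\psi$. By joint continuity, this applies with rate $I_{\theta_0}$ to batch means simulated along any parameter sequence tending to $\theta_0$.

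*Step 1: the variational problem.* The function $I_\theta(x)$ is nonnegative, jointly lower semicontinuous, convex in $x$, and zero at $x=\mu(\theta)$. The objective $|x|^2+bI_\theta(x)$, restricted to $I_\theta(x)\le\gamma$, thus has compact sublevel sets. It attains a finite minimum $\Phi_*$.

We may assume $U\ne\Theta$. By compactness, there is $\delta>0$ with $\Phi\ge\Phi_*+4\delta$ outside $U$. Moving a minimizing $x$ slightly toward the corresponding mean gives $(\theta_0,x_0)$ with
$$I_0:=I_{\theta_0}(x_0)<\gamma,\qquad |x_0|^2+bI_0\le\Phi_*+\delta.$$

*Step 2: the denominator.* Let
$$A=\{|D|^2<|x_0|^2+\delta\},\qquad p=\mathbb P(A),\qquad w=e^{-(|x_0|^2+\delta)/(2h^2)}.$$
Full support lets us choose balls around $\theta_0$ that shrink to $\theta_0$ and have prior mass $e^{-o(M)}$. Uniformly on these balls, $\mathbb P(A\mid\theta)\ge e^{-M(I_0+o(1))}$. Otherwise a parameter sequence tending to $\theta_0$ would violate the large deviation lower bound. Hence $p\ge e^{-M(I_0+o(1))}$, and
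$$Np\to\infty,\qquad \liminf\,2h^2\log(pw)\ge-\Phi_*-2\delta. \tag{13}$$

*Step 3: the numerator.* Define $j(s)=\min\{I_\theta(x):\theta\notin U,\ |x|^2\le s\}$, which may be infinite. Then
$$\limsup M^{-1}\log\mathbb P(\theta\notin U,\ |D|^2\le s)\le-j(s). \tag{14}$$
Indeed, a violation would give parameters outside $U$ whose conditional probabilities violate the same bound. A convergent subsequence would then contradict the large deviation upper bound.

Choose an integer $m$ with $m\delta\ge\Phi_*+3\delta$. Cover $\{\theta\notin U\}$ by $E_0=\{|D|^2>m\delta\}$ and the sets
$$E_i=\{\theta\notin U,\ (i-1)\delta\le|D|^2\le i\delta\},\qquad 1\le i\le m.$$
If $j(i\delta)>\gamma$, then (14) gives $N\mathbb P(E_i)\to0$, so $\mathbb E\Pi(E_i)\to0$ by Lemma A.1(a).

Otherwise $i\delta+bj(i\delta)\ge\Phi_*+4\delta$, and (14) gives
$$\limsup\,2h^2\log\mathbb E[W1_{E_i}]\le-(i-1)\delta-bj(i\delta)\le-\Phi_*-3\delta.$$
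The same final bound holds for $E_0$ by the choice of $m$. Since $h\to0$, (13) and Lemma A.1(b) give $\mathbb E\Pi(E_i)\to0$ for these sets as well. Summing over the finitely many sets proves $\mathbb E\Pi(U^c)\to0$. ∎
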